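# What Unlimited Synthetic Data Can Hide along Training: Analytic Generators under Small-Step DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Pierquin et al. (2026) proved that unlimited synthetic data from a linear generator can be more private than the generator's weights. They left open the case of nonlinear generators trained by DP-SGD. We treat every real-analytic generator, including transformers with analytic activations, when unlimited samples are drawn from the training checkpoints and the step size tends to zero at a fixed privacy budget. In this regime we identify an exact sufficient statistic and derive two consequences.

First, for every such generator and almost every linear parametrization of its weights, the samples reveal the weights, up to a discrete symmetry group and directions that never affect the output. This holds even if the generator outputs a single bit and only a short final phase of training is sampled.

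Second, suppose that the loss depends only on the generator's law, as in maximum likelihood, and that all checkpoints are sampled. For almost every parametrization, there is then no amplification at all. For every parametrization, the gain is controlled by the probability that training meets an explicit set of measure zero, and an example shows that this exception is necessary.

## 1 Introduction

Differential privacy is closed under post-processing, so records sampled from a privately trained generator are at least as private as its weights. Audits that see only the samples often detect much less leakage than this bound allows (Annamalai et al., 2024). A provable gap would let a curator claim a better guarantee simply by withholding the model.

Pierquin et al. (2025) proved such a gap for a few records drawn from a linear generator. Pierquin et al. (2026) removed the limit on the number of records. For a weight matrix $V$ protected by output perturbation, unlimited sampling discloses exactly $V^\top V$, and this amplifies privacy when the unperturbed weights are bounded. Their main open direction is the extension to nonlinear generators trained by DP-SGD (Abadi et al., 2016). Subsequent work approximates the power of membership tests on finite releases from such generators (arXiv:2612.18601). The structural question remains: *which part of its weights can a nonlinear generator hide from unlimited synthetic data?*

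We answer this question when samples are drawn from the checkpoints of training. This is the black-box counterpart of the usual accounting model for DP-SGD, in which every iterate is public. The amplification found by Pierquin et al. (2026) holds unchanged in this model (Proposition 6.1). For real-analytic generators with a public initialization, in the limit of small steps, our contributions are as follows.

- We find **a sufficient statistic for every such generator and every continuously differentiable loss**. It is obtained from the law of the generator by repeatedly taking inner products of gradients. For linear generators it is equivalent to $V^\top V$.
- We prove that **for almost every linear parametrization, this statistic determines the weights**, up to a discrete group and directions on which the generator does not depend. No identifiability assumption is made.
- We prove that **likelihood training gets no amplification**, for almost every parametrization, when all checkpoints are sampled. For an arbitrary parametrization, including the standard one, the samples determine the white-box likelihood ratio until training first meets a singular set of measure zero.

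The proofs are in the Appendix.

These results contradict a natural dimension count. A generator of one bit has a law described by one number, so it seems bound to hide nearly all of its weights. Along training, the privacy noise itself exposes them. The noise makes the law fluctuate, the size of the fluctuations gives a second function of the weights, the fluctuations of that function give a third, and so on. We show that, generically, nothing but idle directions and a discrete ambiguity survives this process.

The closest earlier statements on the privacy side are of a different kind. Sablayrolles et al. (2019) show that black-box access suffices for membership inference when the weights are assumed to follow a Gibbs law. Nasr et al. (2021) show empirically that DP-SGD accounting is tight against an adversary who crafts gradients and sees the weights. We make no assumption on the law of the weights, and our identities hold for each pair of adjacent datasets.

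## 2 Setting and Overview of our Results

**Rényi differential privacy.** Fix $\alpha>1$ and two datasets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record. Following Mironov (2017), we measure the privacy loss of a release by the divergence
$$D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big]$$
between its laws under $\mathcal D$ and $\mathcal D'$.

**The setting: analytic generators and checkpoints.** A generator is a Markov kernel $\theta\mapsto P_\theta$ from $\mathbb R^p$ to a standard Borel space of records.

**Definition 2.1 (Analytic generator).** A function $f:\mathbb R^p\to\mathbb R$ is *intrinsic* if it is real-analytic and $f(\theta)$ depends only on $P_\theta$. The generator is *analytic* if any two parameters with different laws are separated by an intrinsic function.

This covers every model with finitely many outputs whose probabilities are analytic in the weights. Transformers of bounded output length are examples, if they use softmax attention, GELU, SiLU or tanh activations, and normalization with a positive stabilizer. It also covers analytic decoders with bounded latent variables, and the linear generator $P_V=\mathcal N(0,V^\top V)$ with $V\in\mathbb R^{d\times k}$.

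Each record $x$ has a loss $\ell_x\in C^1(\mathbb R^p)$. Some results assume that the losses are intrinsic. The main example is $\ell_x(\theta)=-\log P_\theta(x)$, when the probabilities are positive and analytic.

Training starts from a public point $\theta_0$ and makes $T$ steps of DP-SGD:
$$\theta_{j+1}=\theta_j-\frac1{qT}\sum_{x\in B_j}w_x(\theta_j)\nabla\ell_x(\theta_j)+\frac1{\sqrt T}N_j,\qquad w_x=\min\Big\{1,\frac C{\|\nabla\ell_x\|}\Big\}.\tag{1}$$
The $N_j$ are independent standard Gaussian vectors. The batches $B_j$ are Poisson samples with a fixed rate $q\in(0,1]$. The noise multiplier is $q\sqrt T/C$, so the privacy budget stays bounded as $T$ grows. Setting the total training time and noise variance to one loses nothing, because $\theta$, $\ell_x$ and $C$ can be rescaled.

**Definition 2.2 (Checkpoint release).** Fix $t_0\in[0,1)$. For every $j$ with $t_0\le j/T\le1$, the curator releases an infinite i.i.d. sample from $P_{\theta_j}$, labelled by $j$. We denote the privacy loss of this release by $\varepsilon_T^{\rm syn}$.

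For a statistic $\pi$ on $\mathbb R^p$, let $\varepsilon_T(\pi)$ be the loss of releasing $\pi(\theta_j)$ at the same checkpoints. The white-box loss is $\varepsilon^{\rm w}_T=\varepsilon_T(\mathrm{id})$. We drop the index $T$ to denote limits as $T\to\infty$; these exist by Propositions 3.1 and 4.1. Post-processing gives $\varepsilon^{\rm syn}\le\varepsilon^{\rm w}$, and *amplification* means that the inequality is strict.

**Summary of our main results.** Let $K$ be the space of *idle directions*, the vectors $u$ with $P_{\theta+tu}=P_\theta$ for all $\theta$ and $t$. The weights of a discarded encoder are an example. Let $G$ be the group of Euclidean isometries $\gamma$ with $P_{\gamma\theta}=P_\theta$ for all $\theta$.

| | Generator | Training and release | Conclusion |
|---|---|---|---|
| Pierquin et al. (2026) | linear | output perturbation | the samples reveal $V^\top V$ |
| Theorems 5.1 and 5.2 | analytic, almost every parametrization | any $C^1$ loss, any $t_0$, $T\to\infty$ | the samples reveal the $G$-orbits, and $G$ acts discretely modulo $K$ |
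| Theorems 5.1 and 5.3 | analytic, almost every parametrization | intrinsic loss, $t_0=0$, $T\to\infty$ | $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$ |
| Theorem 5.3 | analytic, every parametrization | intrinsic loss, $t_0=0$, $T\to\infty$ | $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$ unless training can meet the singular set |

For fixed $T$, the loss of $n_{\rm syn}$ samples per checkpoint increases to $\varepsilon_T^{\rm syn}$ as $n_{\rm syn}\to\infty$ (van Erven and Harremoës, 2014). An identity $\varepsilon^{\rm syn}=\varepsilon^{\rm w}>0$ therefore excludes every amplification factor below one that is uniform in $T$ and $n_{\rm syn}$.

## 3 Relationship between DP-SGD Checkpoints and Brownian Motion

Let $(X_t)_{0\le t\le1}$ be standard Brownian motion started at $\theta_0$, with law $\mathbb W$. Set
$$b_{\mathcal D}=-\sum_{x\in\mathcal D}w_x\nabla\ell_x,\qquad Z_{\mathcal D}(t)=\exp\Big(\int_0^t\langle b_{\mathcal D}(X_s),dX_s\rangle-\frac12\int_0^t\|b_{\mathcal D}(X_s)\|^2ds\Big).$$
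The drift is bounded and continuous. By Girsanov's theorem, $\mathbb P_{\mathcal D}=Z_{\mathcal D}(1)\,\mathbb W$ is the law of the diffusion with this drift.

**Proposition 3.1 (Small-step limit).** *Let $\pi$ be a countable family of continuous functions on $\mathbb R^p$. Let $\mathcal G(\pi)$ be the completed $\sigma$-field generated by $\pi(X_t)$ for $t\in[t_0,1]$. Then*
$$\varepsilon_T(\pi)\longrightarrow D_\alpha\big(\mathbb P_{\mathcal D}|_{\mathcal G(\pi)},\ \mathbb P_{\mathcal D'}|_{\mathcal G(\pi)}\big).$$

The $\sigma$-field $\mathcal G(\pi)$ depends on neither the data nor the loss. We are thus left with a question about the generator alone: what does the path $t\mapsto P_{X_t}$ reveal about a Brownian motion?

The proof gives $L^1$ convergence of the densities. Hence the equalities between privacy losses in Sections 4 and 5 also hold for the limiting $(\varepsilon,\delta)$ curves.

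## 4 From Checkpoints to Iterated Gram Statistics

Write $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. Let $\mathcal A$ be the smallest algebra that contains the intrinsic functions and is closed under $\Gamma$. Two points are in the same *class*, written $y\sim y'$, if every function in $\mathcal A$ takes the same value at both.

**Proposition 4.1 (Sufficient statistic).** *For an analytic generator, any $C^1$ losses and any $t_0<1$, the limit $\varepsilon^{\rm syn}$ exists. It equals the limiting privacy loss of releasing the class of each sampled checkpoint.*

The reason is that the covariation of $f(X)$ and $g(X)$ is $\int\Gamma(f,g)(X_t)\,dt$. Iterating covariations is a classical device. Yor (1979) used it for quadratic functionals of Brownian motion, and its role in filtering with noise-free observations is well known (Joannides and LeGland, 1997). The difficulty is to describe the classes of an arbitrary generator.

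Define
$$H_y=\{\nabla f(y):f\in\mathcal A\}\subseteq K^\perp,\qquad r=\max_y\dim H_y.$$
A point is *regular* if $\dim H_y=r$. We write $\mathcal R$ for the set of regular points and $\mathcal S$ for its complement, the *singular set*. The generator has *full rank* if $r=\dim K^\perp$.

The set $\mathcal S$ is the common zero set of the determinants $\det(\Gamma(f_i,f_j))_{i,j\le r}$ with $f_i\in\mathcal A$. It is therefore closed, Lebesgue-null and a union of classes. Each regular class is a submanifold with normal space $H_y$ at $y$.

Every element of $G$ preserves $\mathcal A$, so classes are unions of $G$-orbits. The next two results show that classes always share two geometric properties of orbits.

**Proposition 4.2 (Normal lines).** *If $y\sim y'$ and $f\in\mathcal A$, then $y+\nabla f(y)\sim y'+\nabla f(y')$.*

**Proposition 4.3 (Rigidity of the Laplacian).** *For every $f\in\mathcal A$, the Laplacian $\Delta f$ is constant on each connected component of each regular class.*

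Proposition 4.3 matters because $\Delta f$ enters the drift of $f(X)$, which covariations do not see. It is a global fact. The distance to a curved surface satisfies $\Gamma(f,f)=1$ near that surface, yet its Laplacian varies along level sets; such a function cannot be analytic on all of $\mathbb R^p$.

The proof uses focal points, an idea taken from the geometry of transnormal functions and singular Riemannian foliations (Wang, 1987; Alexandrino and Radeschi, 2015; see also Mendes and Radeschi, 2020). We give a direct argument, since we do not know that our classes form such a foliation.

## 5 Privacy Amplification in Analytic Generators

Our first main result states that full rank is generic for every analytic architecture.

**Theorem 5.1 (Full rank is generic).** *Let $(P_\theta)$ be an analytic generator, $\theta_*\in\mathbb R^p$ and $m\ge1$. For Lebesgue-almost every $A\in\mathbb R^{p\times m}$, the generator $\vartheta\mapsto P_{\theta_*+A\vartheta}$ is analytic and has full rank.*

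Running (1) on $\vartheta$ with $m=p$ is DP-SGD with the fixed preconditioner $AA^\top$, which may be arbitrarily close to the identity. With $m<p$ and Gaussian $A$, it is DP-SGD in a random subspace, the parametrization of Li et al. (2018).

The theorem is a stochastic relative of generic observability (Takens, 1981; Aeyels, 1981). Those results perturb the observation function. Here that function is arbitrary and fixed, and only a matrix is perturbed. The proof follows a Hamilton–Jacobi flow inside $\mathcal A$ and differentiates it with respect to the noise covariance. This shows that a generically hidden direction annihilates every derivative of the law, and is therefore idle.

**Theorem 5.2 (The samples reveal the weights).** *Suppose that an analytic generator has full rank. Then $G$ acts on $\mathbb R^p/K\cong K^\perp$ as a discrete group $\bar G$ of isometries, and the regular classes are $G$-orbits. For any $C^1$ losses:*

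1. *For every $t_0<1$, $\varepsilon^{\rm syn}$ equals the limiting loss of releasing the $G$-orbit of each sampled checkpoint.*
2. *Suppose that $t_0=0$, that $\theta_0$ is regular, and that $\bar G$ contains no reflection in a hyperplane. Then $\varepsilon^{\rm syn}$ equals the limiting loss of releasing the projection of each checkpoint onto $K^\perp$. If also $K=\{0\}$, then $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$.*

No condition is placed on the number of outputs. In particular, Theorems 5.1 and 5.2 apply to a single Bernoulli output whose logit is any analytic function of $p$ weights.

The standard parametrization of a network may have continuous rotation symmetries, and it then fails to have full rank. For intrinsic losses this hidden information is of little use, because clipped gradients are normal to the classes. Indeed, Itô's formula gives
$$\log Z_{\mathcal D}(t)=-\sum_{x\in\mathcal D}\int_0^tw_x\,d\big(\ell_x(X_s)\big)-\frac12\int_0^t\|b_{\mathcal D}\|^2ds+\frac12\sum_{x\in\mathcal D}\int_0^tw_x\,\Delta\ell_x\,ds,\tag{2}$$
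where the integrands are evaluated at $X_s$. The samples determine the first two terms. Proposition 4.3 handles the third.

**Theorem 5.3 (Likelihood training).** *Suppose that the generator is analytic, the losses are intrinsic, and $t_0=0$. Let $\zeta$ be the first time at which $X$ meets $\mathcal S$, capped at $1$. Then*
$$0\le\varepsilon^{\rm w}-\varepsilon^{\rm syn}\le\frac{e^{2\alpha(2\alpha-1)C^2}}{\alpha-1}\ \mathbb P_{\mathcal D'}(\zeta<1)^{1/2}.\tag{3}$$
*Moreover, $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$ in each of the following cases:*

1. *$\theta_0$ is regular, and $\mathcal S$ is covered by countably many smooth submanifolds of codimension at least two.*
2. *$G$ acts transitively on the connected components of each regular class. This holds when the regular classes are connected, and when they are $G$-orbits.*
3. *The generator has full rank. By Theorem 5.1, this holds for almost every linear parametrization.*

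## 6 Examples

### 6.1 Linear generators

Take $P_V=\mathcal N(0,V^\top V)$, $q=1$ and $\theta_0=0$. Let $\ell_x(V)=-\langle a_x,V\rangle$ with $\|a_x\|\le C$. Write $v$ and $v'$ for the sums of the $a_x$ over $\mathcal D$ and $\mathcal D'$. The final iterates are distributed as $V=v+N$ and $V'=v'+N$, with $N$ standard Gaussian. This is output perturbation.

**Proposition 6.1 (Checkpoints are free under output perturbation).** *In this setting, $\varepsilon_T^{\rm syn}=D_\alpha(V^\top V,V'^\top V')$ for every $T$ and every $t_0$.*

This is a form of the observation of Rogers and Pitman (1981) on the radial part of Brownian motion with drift. It shows that the bounds of Pierquin et al. (2026) carry over to checkpoint release. Our theorems identify two things on which that amplification depends.

First, the loss is not invariant under rotations. The classes here are the $O(d)$-orbits, so by Theorem 5.3 any intrinsic loss gives $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$ when $t_0=0$.

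Second, the noise is invariant under rotations. The affine maps that preserve $V^\top V$ are $V\mapsto UV$ with $U\in O(d)$: such a map fixes zero, acts orthogonally on each column, and preserves inner products between columns. For $k\ge2$, none of them has a hyperplane as its fixed set. Theorems 5.1 and 5.2 then give $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$ when $t_0=0$, for almost every invertible parametrization, almost every initialization and every $C^1$ loss.

### 6.2 Factorized weights

Suppose that an analytic generator has weights $U\in\mathbb R^{d\times k}$ and $V\in\mathbb R^{d\times k'}$ with $d<k$. Suppose also that its law is an injective function of $W=U^\top V$, as for an identifiable low-rank adapter. A single release hides a whole $GL_d$-orbit. However,
$$\big(\Gamma(W_{ij},W_{i'j'})\big)=U^\top U\otimes I+I\otimes V^\top V.$$
This matrix determines the pair $(U^\top U,V^\top V)$ up to a shift $(cI,-cI)$. The shift is fixed by the fact that the smallest eigenvalue of $U^\top U$ is zero.

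The class therefore determines the Gram matrix of $[U\ V]$, so it is an $O(d)$-orbit. Only the rotations remain hidden, and case 2 of Theorem 5.3 applies in the standard parametrization.

### 6.3 The singular set cannot be ignored

Let $\theta=(u,v)\in\mathbb R^2\times\mathbb R^3$ and
$$P_\theta=\tfrac12\mathcal N(0,1+\|u\|^2)+\tfrac12\mathcal N(0,1+\|v\|^2).$$
Let $\mathcal D$ consist of one record with loss $\|u\|^2\|v\|^2$, and let $\mathcal D'$ consist of one record with loss zero.

**Proposition 6.2.** *This generator is analytic and both losses are intrinsic. If $t_0=0$ and both blocks of $\theta_0$ are nonzero, then $\varepsilon^{\rm syn}<\varepsilon^{\rm w}$.*

When the two variances cross, the observer loses track of which component is which. The components have different widths, so this label affects the last term of (2).

## 7 Conclusion and limitations

For analytic generators, we determined what unlimited sampling of DP-SGD checkpoints reveals in the small-step limit. Having many more weights than outputs gives no protection by itself. For almost every parametrization, only idle directions and a discrete ambiguity stay hidden. When the loss is intrinsic and all checkpoints are sampled, amplification requires both deficient rank and a positive probability of meeting the singular set.

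We do not settle the case in which only the final checkpoint is sampled. Our results are therefore consistent with the audits of Pierquin et al. (2026), which concern that case. We prove no rate in $T$ or $n_{\rm syn}$, and estimating iterated covariations may require very large values of both. The theorems thus constrain privacy accounting, but they do not supply a practical attack.

ReLU networks are not covered, and analyticity must be checked separately for nonlinear decoders with unbounded latent variables. We also do not know whether diagonal matrices suffice in Theorem 5.1.

# Appendix

We use two standard facts throughout.

**Countability.** Every family of continuous functions on $\mathbb R^p$ has a countable subfamily that separates the same pairs of points, by the Lindelöf property of $\mathbb R^{2p}$. Thus Proposition 3.1 applies to laws and to classes. It also applies to $G$-orbits: they are closed, and are separated by the functions $\operatorname{dist}(\cdot,Gy)$.

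**Factorization.** Let $\phi,\psi$ be Borel maps from a standard Borel space to standard Borel spaces. If $\psi$ is constant on the fibers of $\phi$, then $\psi$ is $\sigma(\phi)$-measurable. This follows from Lusin's separation theorem (Kechris, 1995, Theorem 14.7), applied to the disjoint sets $\phi(\psi^{-1}B)$ and $\phi(\psi^{-1}B^c)$.

## A Proof of Proposition 3.1

Let $\beta_j$ be $T$ times the gradient term in (1), including its sign. Then $\|\beta_j\|\le M:=nC/q$, and the mean of $\beta_j$ over the batch is $b_{\mathcal D}(\theta_j)$. Relative to the law of $(X_{j/T})_j$, the chain has density
$$Z^T_{\mathcal D}=\prod_{j<T}\mathbb E_{B_j}\exp\Big(\langle\beta_j,X_{(j+1)/T}-X_{j/T}\rangle-\frac{\|\beta_j\|^2}{2T}\Big),$$
where $\beta_j$ is evaluated at $X_{j/T}$. Jensen's inequality, applied at each step, gives
$$\mathbb E_{\mathbb W}(Z^T_{\mathcal D})^a\le e^{a(a-1)M^2/2}\qquad\text{for } a\notin(0,1).\tag{4}$$

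**The densities converge.** For $q=1$, the Itô isometry and bounded convergence show that $Z^T_{\mathcal D}\to Z_{\mathcal D}(1)$ in probability. By (4), the convergence also holds in $L^1$.

For $q<1$, let $\delta,\delta'$ be independent copies of $\beta_j-b_{\mathcal D}$ at a given point. The $\chi^2$-divergence of one step from the full-batch step is
$$\mathbb E\,e^{\langle\delta,\delta'\rangle/T}-1=O(T^{-2}),$$
uniformly in the point, because $\delta$ is bounded and centered. The Kullback–Leibler divergence between the two chains is therefore $O(1/T)$. Pinsker's inequality gives the same $L^1$ limit.

**The observations converge.** Write $\mathcal G=\mathcal G(\pi)$, and let $\mathcal G_T\subseteq\mathcal G$ be generated by $\pi(X_{j/T})$ at the sampled times. Bounded continuous functions of finitely many variables $f(X_t)$, with $f\in\pi$ and $t\ge t_0$, are dense in $L^1(\mathcal G)$. By path continuity, each is an $L^1$ limit of $\mathcal G_T$-measurable variables. Hence $\mathbb E_{\mathbb W}[Y\mid\mathcal G_T]\to\mathbb E_{\mathbb W}[Y\mid\mathcal G]$ in $L^1$ for every integrable $Y$. It follows that
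$$U_T:=\mathbb E_{\mathbb W}[Z^T_{\mathcal D}\mid\mathcal G_T]\longrightarrow\mathbb E_{\mathbb W}[Z_{\mathcal D}(1)\mid\mathcal G]\quad\text{in }L^1.$$

Define $U_T'$ in the same way from $\mathcal D'$. Both limits are positive, so $U_T^\alpha(U_T')^{1-\alpha}$ converges in probability. It is bounded in $L^2$ by (4), conditional Jensen and Cauchy–Schwarz. Its expectation, which is $e^{(\alpha-1)\varepsilon_T(\pi)}$, therefore converges to the claimed limit. ∎

## B From Checkpoints to Iterated Gram Statistics

### B.1 Proof of Proposition 4.1

Let $\pi$ be a countable family of intrinsic functions that separates laws. An infinite sample determines $P_\theta$ almost surely, and it is drawn from $P_\theta$ by a kernel that does not depend on the data. By factorization, $P_\theta$ and $\pi(\theta)$ generate the same $\sigma$-field. Hence $\varepsilon^{\rm syn}_T=\varepsilon_T(\pi)$.

From now on, we call a random variable *observable* if it is $\mathcal G(\pi)$-measurable. Consider the analytic functions $f$ such that $f(X_t)$ is observable for all $t\in[t_0,1]$. They form an algebra, which contains the intrinsic functions by factorization.

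Let $f,g$ belong to this algebra. Sums of products of the increments of $f(X)$ and $g(X)$ over fine partitions of $[s,t]\subseteq[t_0,1]$ converge in probability to $\int_s^t\Gamma(f,g)(X_u)\,du$. These integrals are therefore observable, and so is their continuous integrand. The algebra is thus closed under $\Gamma$ and contains $\mathcal A$.

So $\mathcal G(\pi)$ is the $\sigma$-field generated by the path of classes, and Proposition 3.1 concludes the proof. ∎

### B.2 Proof of Proposition 4.2

We first show by induction on $k$ that
$$D^kg[\nabla f_1,\dots,\nabla f_k]\in\mathcal A\qquad\text{for all } g,f_1,\dots,f_k\in\mathcal A.\tag{5}$$
The case $k=1$ is closure under $\Gamma$. For the inductive step, polarization reduces the claim to the case in which all $f_i$ equal one function $f$. Since $\nabla^2f\,\nabla f=\frac12\nabla\Gamma(f,f)$, we have
$$D^{k+1}g[\nabla f,\dots,\nabla f]=\Gamma\big(f,D^kg[\nabla f,\dots,\nabla f]\big)-\frac k2D^kg[\nabla\Gamma(f,f),\nabla f,\dots,\nabla f].$$
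Both terms on the right lie in $\mathcal A$, which proves (5).

Now let $y\sim y'$ and $g\in\mathcal A$. The functions $t\mapsto g(y+t\nabla f(y))$ and $t\mapsto g(y'+t\nabla f(y'))$ are analytic on $\mathbb R$. By (5), they have the same Taylor series at zero. They therefore agree at $t=1$. ∎

### B.3 Local structure of the classes

Call an analytic function $g$ on $\mathbb R^p$ *basic* if $\nabla g(y)\in H_y$ at every regular point. All elements of $\mathcal A$ are basic.

At a regular point, choose $\Phi=(f_1,\dots,f_r)$ in $\mathcal A$ with independent gradients, and write $Q=(\Gamma(f_i,f_j))_{i,j}$. Complete $\Phi$ to analytic coordinates that map a neighborhood onto a product of two balls. We call such a neighborhood a *box*.

In a box, the $\nabla f_i$ span $H$. Every basic function therefore has the form $\chi\circ\Phi$ there, with $\chi$ analytic. In particular, the classes meet the box in the fibers of $\Phi$. The chain rule shows that the basic functions form an algebra closed under $\Gamma$.

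### B.4 Proof of Proposition 4.3

Let $L$ be a fiber of $\Phi$ in a box. It suffices to show that $\Delta f$ is constant on $L$. For $y\in L$, let $S_y$ be the compression of $\nabla^2f(y)$ to $T_yL=H_y^\perp$. Then
$$\Delta f=\sum_{i,j}(Q^{-1})_{ij}\,D^2f[\nabla f_i,\nabla f_j]+\operatorname{tr}S_y.$$
The sum is constant on $L$ by (5). We will show that the eigenvalues of $S_y$ lie in a countable set that does not depend on $y$. The continuous function $\operatorname{tr}S_y$ then takes countably many values on the connected set $L$, so it is constant.

Define
$$z_t(y)=y+t\nabla f(y),\qquad M_{ij}(t)=\langle\nabla f_i(z_t(y)),\nabla f_j(y)\rangle.$$
The entry $M_{ij}(t)$ is the derivative at $s=0$ of $f_i\big(y+\nabla(tf+sf_j)(y)\big)$. By Proposition 4.2, it does not depend on $y\in L$. The matrix $M(t)$ is analytic in $t$, and $M(0)=Q$ is invertible. So the set $\mathcal Z=\{t:\det M(t)=0\}$ is countable.

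Proposition 4.2 also shows that $\Phi\circ z_t$ is constant on $L$. Differentiating gives
$$\big\langle\nabla f_i(z_t(y)),(I+t\nabla^2f(y))v\big\rangle=0\qquad\text{for } v\in T_yL.\tag{6}$$

**Step 1: for $t\notin\mathcal Z$, the map $z_t$ is an immersion on $L$.** Fix $y\in L$. For small $t$, the space $(I+t\nabla^2f(y))T_yL$ has dimension $p-r$. By (6), its orthogonal complement is spanned by the vectors $\nabla f_i(z_t(y))$. The vector $\nabla f(y)$ lies in this complement, because for $v\in T_yL$,
$$\langle\nabla f,(I+t\nabla^2f)v\rangle=\langle\nabla f,v\rangle+\tfrac t2\langle\nabla\Gamma(f,f),v\rangle=0.$$
Hence
$$\nabla f(y)\wedge\nabla f_1(z_t(y))\wedge\dots\wedge\nabla f_r(z_t(y))=0$$
for small $t$, and by analyticity for all $t$.

If $t\notin\mathcal Z$, the vectors $\nabla f_i(z_t(y))$ are independent, so $\nabla f(y)=\sum_ic_i\nabla f_i(z_t(y))$ for some coefficients $c_i$. Pairing with $\nabla f_j(y)$ gives $\sum_ic_iM_{ij}(t)=\Gamma(f,f_j)(y)$. Thus the $c_i$ do not depend on $y\in L$. The smooth map $z\mapsto z-t\sum_ic_i\nabla f_i(z)$ is then a left inverse of $z_t$ on $L$.

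**Step 2: the eigenvalues.** Let $t\notin\mathcal Z$ and $(I+tS_y)v=0$ with $v\in T_yL$. Then $(I+t\nabla^2f(y))v$ lies in $H_y$, so it equals $\sum_ja_j\nabla f_j(y)$ for some $a\in\mathbb R^r$. By (6), $M(t)a=0$, so $a=0$. Therefore $Dz_t(y)v=0$, and Step 1 gives $v=0$.

Every nonzero eigenvalue of $S_y$ thus has the form $-1/t$ with $t\in\mathcal Z$. ∎

In particular, $\Delta f$ is basic for every $f\in\mathcal A$.

## C Privacy Amplification in Analytic Generators

### C.1 Proof of Theorem 5.1

Let $\mathcal F$ be any family of analytic functions on $\mathbb R^p$, and let $K$ be the space of directions along which all of them are constant. For a positive definite matrix $\Sigma$, put $\Gamma_\Sigma(f,g)=\nabla f^\top\Sigma\nabla g$. Let $\mathcal A_\Sigma$ be the smallest algebra that contains $\mathcal F$ and is closed under $\Gamma_\Sigma$. Set $H_y^\Sigma=\{\nabla f(y):f\in\mathcal A_\Sigma\}$. Section B.3 applies to each $\Sigma$ without change.

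**Lemma C.1.** *For all $\Sigma$ outside the zero set of a nonzero polynomial, $\max_y\dim H_y^\Sigma=\dim K^\perp$.*

*Proof.* Let $r^*$ be the maximum of $\dim H^\Sigma_y$ over all $(y,\Sigma)$, and let $\Omega$ be the set where it is attained. Every expression built from $\mathcal F$ by algebra operations and $\Gamma_\Sigma$ is analytic in $y$ and polynomial in $\Sigma$. By considering minors of gradients, we see that $\Omega$ is open and dense and that $H_y^\Sigma$ varies continuously on $\Omega$. For the same reason, the rank is $r^*$ for all $\Sigma$ outside the zero set of a nonzero polynomial. It remains to prove that $r^*=\dim K^\perp$.

Call an analytic function $f$, not depending on $\Sigma$, *universal* if $\nabla f(y)\in H^\Sigma_y$ for all $(y,\Sigma)\in\Omega$. Every $f\in\mathcal F$ is universal. We claim that the partial derivatives of a universal function are universal.

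The claim implies the lemma. Take $(y,\Sigma)\in\Omega$, a vector $Y\perp H_y^\Sigma$, and $f\in\mathcal F$. By the claim, $\partial_Yf$ and all its derivatives vanish at $y$. Analyticity gives $\partial_Yf\equiv0$, so $Y\in K$.

To prove the claim, let $f$ be universal and nonconstant.

**Step 1: a curve inside $H^\Sigma_y$.** For small $t$, the implicit function theorem gives a unique analytic solution $\xi=\xi(t,y,\Sigma)$ near $\nabla f(y)$ of
$$\xi=\nabla f(y+t\Sigma\xi).\tag{7}$$
Put $u(t,y)=f(y+t\Sigma\xi)-\frac t2\xi^\top\Sigma\xi$. By (7), this expression is stationary in $\xi$. Hence
$$\nabla_yu=\xi,\qquad\partial_tu=\tfrac12\Gamma_\Sigma(u,u).$$
Writing $u=\sum_kt^ku_k$, we obtain $u_0=f$ and
$$(k+1)u_{k+1}=\frac12\sum_{i=0}^k\Gamma_\Sigma(u_i,u_{k-i}).$$
Basic functions are closed under $\Gamma_\Sigma$. So on $\Omega$ we have
$$E(y,\Sigma):=\operatorname{span}\{\nabla u_k(y):k\ge0\}\subseteq H_y^\Sigma.$$
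For small $t$, the curve $\xi(t)=\sum_kt^k\nabla u_k(y)$ lies in $E(y,\Sigma)$.

Let $\Omega'\subseteq\Omega$ be the open dense set on which $\dim E$ is maximal. On $\Omega'$, the space $E$ is nonzero and varies smoothly.

**Step 2: perturbing the covariance.** Fix $(y,\Sigma)\in\Omega'$ and $Y\perp H_y^\Sigma$. For $w\in\mathbb R^p$, put $S=Yw^\top+wY^\top$. Let $Y_s$ be the orthogonal projection of $Y$ onto $E(y,\Sigma+sS)^\perp$. Then $Y_0=Y$, and for small $s$ and $t$,
$$\langle Y_s,\xi(t,y,\Sigma+sS)\rangle=0.\tag{8}$$

Let a dot denote the derivative in $s$ at zero, and put $B(t)=\nabla^2f(y+t\Sigma\xi(t))$. Since $\langle Y,\xi\rangle=0$, we have $S\xi=\langle w,\xi\rangle Y$. Differentiating (7) gives $\dot\xi=tB(t)(S\xi+\Sigma\dot\xi)$, that is,
$$\dot\xi=t\,\langle w,\xi\rangle\,(I-tB(t)\Sigma)^{-1}B(t)Y.$$
Differentiating (8) therefore gives
$$\rho(t)\,\langle w,\xi(t)\rangle=-\langle\dot Y,\xi(t)\rangle,\qquad\text{where }\ \rho(t)=t\,Y^\top(I-tB(t)\Sigma)^{-1}B(t)Y.$$

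The function $\rho$ does not depend on $w$, and $\dot Y$ does not depend on $t$. So multiplication by $\rho$ preserves the space of germs $\{\langle w,\xi(\cdot)\rangle:w\in\mathbb R^p\}$, which is nonzero and finite-dimensional. Also $\rho(0)=0$. If $\rho$ were not identically zero, multiplying a nonzero germ by its powers would produce infinitely many distinct orders of vanishing, hence infinitely many independent germs. Thus $\rho\equiv0$.

Write $B=\nabla^2f(y)$. The coefficients of $t$ and $t^2$ in $\rho$ give
$$Y^\top BY=0,\tag{9}$$
$$D^3f[\Sigma\nabla f,Y,Y]+Y^\top B\Sigma BY=0.\tag{10}$$
These identities hold for all $(y,\Sigma)\in\Omega'$ and all $Y\perp H_y^\Sigma$.

**Step 3: moving along the gradient flow.** Keep $\Sigma$ fixed. Starting from $(y,Y)$, solve
$$y'(\tau)=\Sigma\nabla f(y(\tau)),\qquad Y'(\tau)=\Sigma\nabla^2f(y(\tau))\,Y(\tau).$$
Let $f_1,\dots,f_{r^*}\in\mathcal A_\Sigma$ define a box at $y$. Along the flow,
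$$\frac d{d\tau}\langle\nabla f_i,Y\rangle=\langle\nabla\Gamma_\Sigma(f,f_i),Y\rangle.$$
Since $\Gamma_\Sigma(f,f_i)$ is basic, the right side is a linear combination of the $\langle\nabla f_j,Y\rangle$ with continuous coefficients. These quantities vanish at $\tau=0$, so they vanish for small $\tau$. Thus $Y(\tau)\perp H^\Sigma_{y(\tau)}$, and (9) holds along the flow. Differentiating (9) at $\tau=0$ gives
$$D^3f[\Sigma\nabla f,Y,Y]+2\,Y^\top B\Sigma BY=0.$$

Subtracting (10) leaves $Y^\top B\Sigma BY=0$. Since $\Sigma$ is positive definite, $BY=0$. This holds for every $Y\perp H_y^\Sigma$, so each column $\nabla\partial_if(y)$ of $B$ lies in $H^\Sigma_y$. The inclusion extends from $\Omega'$ to $\Omega$ by continuity, which proves the claim. ∎

*Proof of Theorem 5.1.* Let $\pi$ be a countable family of intrinsic functions that separates laws. The family $\mathcal F_A=\{f(\theta_*+A\,\cdot):f\in\pi\}$ is intrinsic and separates laws for the new generator, which is therefore analytic. The directions along which $\mathcal F_A$ is constant form the idle space $K_A$ of that generator.

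Let $\mathcal B$ be the set of matrices $A$ for which the $\Gamma$-closure of $\mathcal F_A$ has rank less than $\dim K_A^\perp$. Outside $\mathcal B$, the generator has full rank. The set $\mathcal B$ is Borel, because both dimensions are determined by countably many minors of gradients at rational points.

For an invertible $m\times m$ matrix $R$, we have
$$\Gamma(f\circ R,g\circ R)=\Gamma_{RR^\top}(f,g)\circ R.$$
Applying Lemma C.1 to $\mathcal F_A$ shows that, for each $A$, the set $\{R:AR\in\mathcal B\}$ is null. By Fubini's theorem, the set $\{A:AR\in\mathcal B\}$ is null for some invertible $R$. The map $A\mapsto AR$ is a linear isomorphism, so $\mathcal B$ is null. ∎

### C.2 Proof of Theorem 5.2

**Classes are orbits.** Let $y\sim y'$ be regular, so that $H_y=H_{y'}=K^\perp$. All inner products $\Gamma(f,g)$ with $f,g\in\mathcal A$ agree at $y$ and $y'$. Hence $\nabla f(y)\mapsto\nabla f(y')$ is a well-defined linear isometry $U$ of $K^\perp$. Extend $U$ by the identity on $K$, and put $\gamma(z)=y'+U(z-y)$.

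Every $z$ has the form $y+\nabla f(y)+u$ with $f\in\mathcal A$ and $u\in K$. Then $\gamma(z)=y'+\nabla f(y')+u$, and Proposition 4.2 gives $\gamma(z)\sim z$. So $\gamma\in G$ and $\gamma(y)=y'$.

**The group is discrete.** The linear parts of elements of $G$ preserve $K$, so $G$ acts on $\mathbb R^p/K\cong K^\perp$. Near a regular point, $\Phi$ is injective on $K^\perp$. An element of $\bar G$ close to the identity preserves $\Phi$, so it fixes an open set pointwise and equals the identity. Thus $\bar G$ is discrete.

**Part 1.** For each $t>0$, the point $X_t$ is almost surely regular. Its orbit is then its class, which is observable by Proposition 4.1. The point $X_0$ is public. Conversely, the orbit determines the law. The two $\sigma$-fields therefore coincide, and Proposition 3.1 applies.

**Part 2.** Let $O\subseteq K^\perp$ be the set of points with trivial stabilizer in $\bar G$. An element that fixes a regular point must fix every gradient at that point, so regular points project into $O$. When there are no reflections, the complement of $O$ is a countable union of affine subspaces of codimension at least two. The projection of $X$ starts in $O$ and almost surely never leaves it.

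A discrete group of Euclidean isometries acts properly discontinuously, so $O\to O/\bar G$ is a covering map. By uniqueness of path lifting, the starting point and the path of orbits determine the projected path. That path is observable by factorization. It also determines the laws, so Proposition 3.1 concludes the proof. ∎

### C.3 Proof of Theorem 5.3

A basic function can take different values on different components of a class. The next lemma shows that an observer can still track it along a regular path.

**Lemma C.2.** *Let $(y_t)$ and $(y'_t)$ be continuous paths in $\mathcal R$, indexed by an interval that starts at $0$. Suppose that $y_0=y'_0$ and $y_t\sim y'_t$ for all $t$. Then $g(y_t)=g(y'_t)$ for every basic $g$ and all $t$.*

*Proof.* The set of times at which all basic functions agree is closed and contains $0$. We show that it is open.

At such a time $t$, choose $\Phi$ with independent gradients at $y_t$. The gradients are also independent at $y'_t$, since $Q$ takes the same value there. Take boxes around the two points that lie over the same ball of values of $\Phi$. A basic function $g$ equals $\chi\circ\Phi$ in the first box and $\chi'\circ\Phi$ in the second.

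In both boxes, differentiation in the $i$-th coordinate of $\Phi$ is given by the same operator,
$$\sum_j(Q^{-1})_{ij}\,\Gamma(f_j,\cdot).$$
Every iterate of these operators on $g$ is a basic function divided by a power of $\det Q$. So $\chi$ and $\chi'$ have the same Taylor series at $\Phi(y_t)$, and they agree on the ball. The boxes do not depend on $g$, so all basic functions agree at nearby times. ∎

*Proof of Theorem 5.3.* The functions $w_x$ and $\|b_{\mathcal D}\|^2$ are continuous functions of the $\Gamma(\ell_x,\ell_{x'})$, which lie in $\mathcal A$. The stochastic integral in (2) is a limit in probability of observable Riemann sums. So the first two terms of (2) form an observable continuous process. The same holds for $\mathcal D'$.

**The bound (3).** Since $\mathcal S$ is a union of classes, the path of classes determines $\zeta$. By Proposition 4.3, $\Delta\ell_x$ is basic. By Lemma C.2, the path of classes therefore determines $\Delta\ell_x(X_t)$ for $t<\zeta$. Factorization shows that $\zeta$ and the integrals $\int_0^\zeta w_x\Delta\ell_x\,ds$ are observable. Hence $\Lambda_\zeta$ is observable, where
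$$\Lambda_t=Z_{\mathcal D}(t)/Z_{\mathcal D'}(t).$$

Write $\mathbb E'$ for expectation under $\mathbb P_{\mathcal D'}$. Under this measure, $\Lambda$ is an exponential martingale whose integrand has norm at most $2C$. Thus
$$\mathbb E'\Lambda_1^{2\alpha}\le e^{4\alpha(2\alpha-1)C^2},\qquad\mathbb E'[\Lambda_1\mid\Lambda_\zeta]=\Lambda_\zeta,$$
the second by optional stopping. Proposition 3.1 and data processing now give
$$e^{(\alpha-1)\varepsilon^{\rm w}}=\mathbb E'\Lambda_1^\alpha,\qquad e^{(\alpha-1)\varepsilon^{\rm syn}}\ge\mathbb E'\Lambda_\zeta^\alpha\ge1.$$
The logarithm is $1$-Lipschitz on $[1,\infty)$, so
$$(\alpha-1)(\varepsilon^{\rm w}-\varepsilon^{\rm syn})\le\mathbb E'\Lambda_1^\alpha-\mathbb E'\Lambda_\zeta^\alpha\le\mathbb E'\big[\Lambda_1^\alpha\,\mathbf 1_{\zeta<1}\big].$$
Cauchy–Schwarz yields (3).

**Case 1.** Smooth submanifolds of codimension at least two are polar for Brownian motion, and $\mathbb P_{\mathcal D'}$ is equivalent to $\mathbb W$. The right side of (3) is therefore zero.

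**Case 2.** The Laplacian commutes with isometries, so $\Delta\ell_x$ is $G$-invariant. By Proposition 4.3 and transitivity, it is constant on each regular class. For each $t>0$, the point $X_t$ is almost surely regular, so $\Delta\ell_x(X_t)$ is observable. All three terms of (2) are then observable at time $1$. So is $\Lambda_1$, which gives $\varepsilon^{\rm syn}=\varepsilon^{\rm w}$.

**Case 3.** By Theorem 5.2, the regular classes are $G$-orbits, so case 2 applies. ∎

## D Examples

### D.1 Proof of Proposition 6.1

The density of the chain with respect to Brownian increments is $\exp(\langle v,X_1\rangle-\|v\|^2/2)$. Multiplying the whole path by $U\in O(d)$ preserves $\mathbb W$ and every observed Gram matrix. So the conditional expectation of this density given the observations is unchanged if we replace it by its Haar average,
$$\int_{O(d)}\exp\big(\langle v,UX_1\rangle-\|v\|^2/2\big)\,dU.$$
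This average is a function of $X_1^\top X_1$, which is observed. The same holds for $v'$. The final Gram matrix is therefore sufficient for the entire release. ∎

### D.2 Proof of Proposition 6.2

Put $a=\|u\|^2$ and $b=\|v\|^2$. The law depends only on the unordered pair $\{a,b\}$, and its second and fourth moments determine that pair. So $a+b$ and $ab$ are intrinsic and separate laws.

For $\ell=ab$, we have
$$\|\nabla\ell\|^2=4ab(a+b),\qquad\Delta\ell=4b+6a=5(a+b)+(a-b).$$
The clipping weight $w$ is thus a positive symmetric function of $(a,b)$. By (2), $\log Z_{\mathcal D}(1)$ is an observable variable plus $J/2$, where
$$J=\int_0^1w\,(a-b)\,dt.$$
Also $\mathbb P_{\mathcal D'}=\mathbb W$. By strict convexity of $s\mapsto s^\alpha$, it suffices to show that $J$ is not observable.

Under $\mathbb W$, the radii $\|u\|$ and $\|v\|$ are independent Bessel processes of dimensions two and three, started at positive values. Their law on $[0,1]$ is equivalent to planar Wiener measure restricted to the paths that stay in the open quadrant (Revuz and Yor, 1999, Chapter XI).

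Consider the map that exchanges the two radii after they first meet. By the reflection principle, it preserves this restricted measure. It therefore preserves the null sets of the law of the radii. It leaves the unordered pair unchanged at all times, and it reverses the sign of the part of $J$ accumulated after the meeting.

That part is nonzero on a set of positive measure. For example, take a small uniform neighborhood of a smooth path that meets the diagonal once, transversally, before time $1$, and stays off it afterwards. So $J$ is not almost surely a function of the path of unordered pairs. ∎
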